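\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cs}{\operatorname{cs}}

\begin{document}

\begin{frontmatter}

\title{Almost sure transport of mass by an equation with interaction: a Strassen theorem for stochastic flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask when a stochastic flow without drift can carry a given mass distribution exactly onto a non-random target, with probability one. The measures have finite second moments, and the flow has to be regular only before the terminal time. For a non-atomic initial mass in dimension $d\ge2$, we find all targets that one explicit controlled equation with interaction can reach. They are the targets admitting a martingale coupling in which each conditional law is either a Dirac mass or not concentrated on a hyperplane. In the plane, no continuous injective martingale flow reaches any further absolutely continuous target. As an application, for $d\ge2$, a non-atomic initial mass and a target not concentrated on a hyperplane, we show that the barycentric transport cost gives the infimum of the drift energy needed for almost sure transport.
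\end{abstract}

\end{frontmatter}

\section{Introduction}

In this paper, we study a target problem for the mass carried by a stochastic flow. The flow solves a stochastic differential equation with interaction in the sense of Dorogovtsev \cite{Dor03,Dor23}, under a control $\alpha$ shared by all particles:
\begin{equation}\label{general}
\left\{\begin{array}{l}
dX(u,t)=b(t,X(u,t),\mu_t,\alpha_t)dt+\int_{\R^d}\Sigma(t,X(u,t),\mu_t,\alpha_t,r)W(dt,dr),\\
X(u,0)=u,\quad u\in\R^d,\\
\mu_t=\mu_0\circ X(\cdot,t)^{-1}.
\end{array}\right.
\end{equation}
Here $W$ is an $\R^d$-valued Brownian sheet, and the probability measure $\mu_t$ is the distribution of mass at time $t$. All probability measures on $\R^d$ below have finite second moments.

Dorogovtsev, Han, Hlyniana and Li \cite{DHHL} proved a maximum principle for \eqref{general}. Their motivation is the Monge--Kantorovich problem of moving $\mu_0$ to a target $\nu$. Because $\mu_T$ is random, they penalize its expected distance from $\nu$. We ask whether one can keep the original constraint
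\begin{equation}\label{target}
\mu_T=\nu\quad\text{almost surely}.
\end{equation}
Our main case is $b=0$. Then the noise has to do all the transport and yet leave no randomness in the terminal mass.

When the particles are martingales, \eqref{target} forces $\mu_0\preceq\nu$ in the convex order. By Strassen's theorem \cite{Str}, this order is equivalent to the existence of a martingale with initial law $\mu_0$ and terminal law $\nu$. It is not sufficient for \eqref{target}. On the line, particles of a flow keep their order, so $X(\cdot,T)$ must be the monotone map from $\mu_0$ to $\nu$. This map is not random, and a martingale with a non-random terminal value is constant. Thus only $\nu=\mu_0$ can be reached.

In higher dimensions the answer is very different, and one equation is enough to show it. Fix a smooth even function $\chi:\R\to[0,1]$ with $\{\chi>0\}=(-1,1)$. A \emph{box} is a set $Q=c+B(-1,1)^d$ with $B$ invertible, and we put $\chi_Q(x)=\prod_i\chi((B^{-1}(x-c))_i)$. Fix also a smooth $\varphi\ge0$ supported in $\{|x|\le1/2\}$ with $\int\varphi^2=1$, and put $\varphi_\kappa(x)=\kappa^{d/2}\varphi(\kappa x)$. A control value $\alpha=(A,Q,\kappa)$ consists of a $d\times d$ matrix $A$ that is invertible or zero, a box $Q$, and a number $\kappa\ge1$. The equation is
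\begin{equation}\label{eq}
\left\{\begin{array}{l}
dX(u,t)=A_t\int_{\R^d}\sigma(X(u,t),\mu_t,\alpha_t,r)W(dt,dr),\quad X(u,0)=u,\\[2pt]
\sigma(x,\mu,\alpha,r)=\chi_Q(x)\int_{\R^d}\chi_Q(y)\big[\varphi_\kappa(x-r)-\varphi_\kappa(y-r)\big]\mu(dy),\\[2pt]
\mu_t=\mu_0\circ X(\cdot,t)^{-1}.
\end{array}\right.
\end{equation}
The controller shakes the contents of one box with a noise of correlation length $1/\kappa$. The interaction is antisymmetric in $(x,y)$, so the center of mass does not move. Our controls are piecewise constant, with switching times that may accumulate only at $T$. Hence $X(\cdot,t)$ is a smooth diffeomorphism for every $t<T$.

We prove three results.
\begin{itemize}
\item Let $d\ge2$ and let $\mu_0$ have no atoms. Equation \eqref{eq} can be controlled to satisfy \eqref{target} if and only if $\mu_0$ and $\nu$ have a martingale coupling in which each conditional law is either a Dirac mass or not concentrated on a hyperplane (Theorem \ref{main}). For example, the uniform measure on a segment in the plane can be turned into its convolution with the standard Gaussian law, with probability one.
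\item Let $d=2$ and let $\nu$ be absolutely continuous. A continuous injective martingale flow satisfying \eqref{target} exists if and only if $\mu_0$ has no atoms, $\mu_0\preceq\nu$, and the one-dimensional cells of the De March--Touzi paving carry no mass (Theorem \ref{plane}). So for these targets \eqref{eq} is as powerful as any flow.
\item Let $d\ge2$, let $\mu_0$ have no atoms and let $\nu$ not be concentrated on a hyperplane. If an arbitrary drift is allowed, the infimum of its energy under \eqref{target} is $T^{-1}\min_{\eta\preceq\nu}W_2^2(\mu_0,\eta)$. On the line the energy is at least $T^{-1}W_2^2(\mu_0,\nu)$ (Theorem \ref{energy}).
\end{itemize}

Constraint \eqref{target} should be distinguished from the constraint of martingale transport. The continuous-time theory \cite{BBHK,HT,BBST} prescribes the law of one representative particle, which in our notation is the condition $\E\mu_T=\nu$. To turn that law into a mass distribution, one gives the particles independent noises, and then they no longer form a flow. The same holds for the dynamic formulas for the barycentric cost in \cite{GLS,GNW}. The closest work we know on the almost sure constraint is that of Bouchard, Djehiche and Kharroubi \cite{BDK}. For bounded Lipschitz coefficients and a finite-dimensional common noise, they prove a dynamic programming principle and a viscosity property for the set of initial masses from which a target set can be reached. We are not aware of an earlier explicit criterion for \eqref{target}.

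Our terminal map is a random Monge map from $\mu_0$ to $\nu$ whose mean is the identity. For real-valued functions, and without a flow, such averages of rearrangements are the subject of Ryff's theorem \cite{Ryff}. The Monge martingale transports of \cite{NWZ} are a different notion, in which the initial point is a function of the terminal one.

The difficulty is that errors can be irreversible. If $\mu_t\preceq\nu$ ever fails with positive probability, the target is lost. We therefore introduce a functional $\Theta$ that measures how much room is left below $\nu$, and we stop the noise before the room is used up. We then show that from every state with some room one can come arbitrarily close to $\nu$ in mean, and we iterate. Several ingredients are borrowed. The deterministic limit for vanishing correlation length goes back to Kotelenez and Kurtz \cite{KK}, and we prove the version we need by Sznitman's coupling \cite{Szn}. Repeated balayage is the idea of Chacon and Walsh \cite{CW}. Reaching an exact constraint through strict subsolutions is the scheme of convex integration, as in \cite{MS}.

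The paper is organized as follows. Section \ref{sec_prelim} recalls martingale couplings and defines our flows. Section \ref{sec_limit} treats the limit $\kappa\to\infty$, and Section \ref{sec_approx} shows which couplings the limit equation can approximate. Section \ref{sec_main} ends with the controllability theorem and its consequences. Section \ref{sec_plane} treats arbitrary flows in the plane and gives examples. Section \ref{sec_cost} solves the problem with a quadratic cost for the drift.

\section{Martingale Couplings and Martingale Flows}
\label{sec_prelim}

We write $W_2$ for the 2-Wasserstein distance, $\Law$ for the law of a random variable, $\langle\psi,\mu\rangle=\int\psi\,d\mu$ and $m_2(\mu)=\int|x|^2\mu(dx)$. The closed convex hull of the support of $\mu$ is $\cs\mu$. Let $\mathcal C$ be the set of convex Lipschitz functions on $\R^d$. Then $\mu\preceq\nu$ means that $\langle\psi,\nu-\mu\rangle\ge0$ for all $\psi\in\mathcal C$.

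The set $\M(\mu,\nu)$ consists of the couplings $\pi(dx,dy)=\mu(dx)\pi_x(dy)$ of $\mu$ and $\nu$ such that $\pi_x$ has mean $x$ for $\mu$-a.e.\ $x$. It is nonempty exactly when $\mu\preceq\nu$ \cite{Str}. We use the following structure theorem.

\begin{theorem}[De March and Touzi {\cite[Theorem 2.1]{DMT}}]\label{paving}
Let $\mu\preceq\nu$. There are $\hat\pi\in\M(\mu,\nu)$ and a version of its kernel such that the relative interiors $I(x)$ of the sets $\cs\hat\pi_x$ have the following properties.
\begin{itemize}
\item[(a)] For every $\pi\in\M(\mu,\nu)$ we have $\cs\pi_x\subset\overline{I(x)}$ for $\mu$-a.e.\ $x$.
\item[(b)] $x\in I(x)$ for all $x\in\R^d$, and the sets $I(x)$ form a partition of $\R^d$.
\item[(c)] The map $L:x\mapsto\overline{I(x)}$ is analytically, hence universally, measurable into the Polish space of closed convex sets with the Wijsman topology.
\end{itemize}
\end{theorem}

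We call the sets $I(x)$ the \emph{cells} of the pair $(\mu,\nu)$.

\begin{definition}
A coupling $\pi\in\M(\mu,\nu)$ is nondegenerate if, for $\mu$-a.e.\ $x$, either $\pi_x=\delta_x$ or $\pi_x$ is not concentrated on a hyperplane.
\end{definition}

\begin{definition}\label{flow}
A martingale flow with initial mass $\mu_0$ is an adapted family $X(u,t)$, $u\in\R^d$, $0\le t<T$, on some filtered probability space, such that:
\begin{itemize}
\item[(i)] almost surely, $X$ is continuous in $(u,t)$, $X(u,0)=u$, and $X(\cdot,t)$ is injective for every $t<T$;
\item[(ii)] $X(u,\cdot)$ is a martingale for $\mu_0$-a.e.\ $u$, and
$$\sup_{t<T}\E\int|X(u,t)|^2\mu_0(du)<\infty.$$
\end{itemize}
\end{definition}

The limit $X(u,T)=\lim_{t\uparrow T}X(u,t)$ exists $\PP\otimes\mu_0$-a.e.\ and in $L^2(\PP\otimes\mu_0)$. For $t\le T$ we define the random measures
$$
\mu_t=\mu_0\circ X(\cdot,t)^{-1},\qquad \Pi_t=\mu_0\circ(\mathrm{id},X(\cdot,t))^{-1}.
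$$
If \eqref{target} holds, then $\E\Pi_T\in\M(\mu_0,\nu)$, and its kernel is $u\mapsto\Law(X(u,T))$.

\begin{definition}
An admissible control for \eqref{eq} is a right-continuous process $\alpha_t=(A_t,Q_t,\kappa_t)$, $t<T$, adapted to the filtration $(\mathcal F_t)$ of $W$, which is almost surely piecewise constant with finitely many jumps on each $[0,t]$, $t<T$, and satisfies
\begin{equation}\label{adm}
\E\int_0^T\!\!\int_{\R^d}\!\int_{\R^d}\operatorname{tr}(A_tA_t^\top)\,\sigma(x,\mu_t,\alpha_t,r)^2\,dr\,\mu_t(dx)\,dt<\infty.
\end{equation}
\end{definition}

As a map into $L^2(dr)$, the coefficient $\sigma$ is bounded and Lipschitz in $(x,\mu)$, and all its $x$-derivatives are bounded. These bounds are locally uniform in $\alpha$. After localization, Picard iteration gives a unique strong solution of \eqref{eq} on $[0,T)$ for every adapted piecewise constant control, as in \cite{Dor23}. Regard $\sigma(x,\mu_t,\alpha_t,r)$ as a given random coefficient. By \cite[Theorem 4.6.5]{Kun}, bounded derivatives of all orders make the solution a flow of $C^\infty$ diffeomorphisms. Under \eqref{adm} it is therefore a martingale flow.

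We will use three elementary properties of \eqref{eq}.
\begin{itemize}
\item[(P1)] While the box is $Q$, particles outside $Q$ are at rest and particles inside $Q$ stay there. Their motion depends only on the mass in $Q$.
\item[(P2)] The mean of $\mu_t$ is constant. This follows from $\int\sigma(x,\mu,\alpha,r)\mu(dx)=0$ and the stochastic Fubini theorem.
\item[(P3)] For a deterministic control with finitely many values on a compact time interval, two initial masses satisfy $\E\sup_tW_2^2(\mu_t,\mu_t')\le CW_2^2(\mu_0,\mu_0')$. This is Gronwall's inequality applied along an optimal coupling.
\end{itemize}

\section{Limit of Short Correlation Length}
\label{sec_limit}

In Sections \ref{sec_limit}--\ref{sec_main} we assume $d\ge2$. A \emph{program} is a finite sequence $p=((A_j,Q_j))_{j=1}^n$ of invertible matrices and boxes. It is \emph{rational} if the matrices and the parameters of the boxes are rational. We run it on $[0,1]$ with a constant $\kappa$, using $(A_j,Q_j)$ on $[\frac{j-1}n,\frac jn)$. We write $A_t$ and $\chi_t$ for the matrix and the cutoff in use at time $t$. By (P1), $|X(u,t)-u|\le D$, where $D$ is the diameter of $\bigcup_jQ_j$.

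Fix a program and put
$$
\tau_{uv}=\inf\{t\le1:|X(u,t)-X(v,t)|\le1/\kappa\},\qquad\inf\emptyset=\infty,
$$
$$
q_\kappa=\iint\PP(\tau_{uv}\le1)\mu_0(du)\mu_0(dv).
$$
The first lemma says that two particles rarely come within the correlation length.

\begin{lemma}\label{collision}
If $\mu_0$ has no atoms, then $q_\kappa\to0$ as $\kappa\to\infty$.
\end{lemma}

\begin{proof}
Let $|u-v|>1/\kappa$. Put $Z_t=X(u,t\wedge\tau_{uv})-X(v,t\wedge\tau_{uv})$ and $R=|u-v|+2D$, so that $1/\kappa\le|Z_t|\le R$. Since $\sigma$ is scalar, on the $j$-th interval the coordinates of $A_j^{-1}Z$ are orthogonal martingales with a common bracket. As $\Delta\log|z|=(d-2)|z|^{-2}\ge0$, It\^o's formula shows that $\log|A_j^{-1}Z|$ is a submartingale on this interval.

There is a constant $C$, depending only on the program, such that $\big|\log|A_j^{-1}z|-\log|z|\big|\le C$ for all $j$ and $z\ne0$. Summing over the intervals, we obtain
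$$
\log|u-v|-2nC\le\E\log|Z_1|\le\log R-\PP(\tau_{uv}\le1)\log(\kappa R).
$$
Thus $\PP(\tau_{uv}\le1)\to0$ whenever $u\ne v$. The diagonal is $\mu_0\otimes\mu_0$-null, and dominated convergence completes the proof.
\end{proof}

To the program we attach the McKean--Vlasov equation
\begin{equation}\label{mv}
dY_t=\bar m_t\,\chi_t(Y_t)A_t\,d\beta_t,\qquad\bar m_t=\E\chi_t(Y_t),\qquad Y_0\sim\mu_0,
\end{equation}
where $\beta$ is a standard Brownian motion in $\R^d$ independent of $Y_0$. The coefficients are Lipschitz. Hence the solution is unique and depends continuously, in $L^2$, on the parameters of the program.

\begin{lemma}\label{lln}
If $\mu_0$ has no atoms, then, as $\kappa\to\infty$,
$$
\sup_{t\le1}W_2(\mu_t,\Law(Y_t))+W_2(\Pi_1,\Law(Y_0,Y_1))\to0\quad\text{in probability}.
$$
\end{lemma}

\begin{proof}
Put $m_t=\langle\chi_t,\mu_t\rangle$, $h_t(r)=\int\chi_t(y)\varphi_\kappa(y-r)\mu_t(dy)$ and
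$$
\beta^u_t=\int_0^t\!\!\int_{\R^d}\varphi_\kappa(X(u,s)-r)W(ds,dr),\qquad N_t=\int_0^t\!\!\int_{\R^d}h_s(r)W(ds,dr).
$$
Each $\beta^u$ is a standard Brownian motion, and
\begin{equation}\label{split}
dX(u,t)=\chi_t(X(u,t))A_t\,(m_t\,d\beta_t^u-dN_t).
\end{equation}
The scalar product of $\varphi_\kappa(x-\cdot)$ and $\varphi_\kappa(y-\cdot)$ is at most $1$, and it vanishes for $|x-y|>1/\kappa$. Therefore $\E\int h_t(r)^2dr\le q_\kappa$, and $\beta^u,\beta^v$ have zero cross variation up to $\tau_{uv}$.

Let $Y^u$ solve $dY^u_t=\bar m_t\chi_t(Y^u_t)A_t\,d\beta^u_t$ with $Y^u_0=u$. Continue $\beta^v$ after $\tau_{uv}$ by an independent Brownian motion. By L\'evy's characterization, the result is a Brownian motion independent of $\beta^u$. It drives a copy of $Y^v$ that is independent of $Y^u$ and equals $Y^v$ on $\{\tau_{uv}>1\}$. Thus, for every measurable functional $G$ of the path with $|G|\le1$,
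$$
|\operatorname{Cov}(G(Y^u),G(Y^v))|\le2\PP(\tau_{uv}\le1).
$$
Integrating in $u$ and $v$ gives
\begin{equation}\label{var}
\E\Big|\int G(Y^u)\mu_0(du)-\E G(Y)\Big|^2\le2q_\kappa.
\end{equation}

Let $e(t)=\E\int\sup_{s\le t}|X(u,s)-Y^u_s|^2\mu_0(du)$. Below, $C$ does not depend on $\kappa$. Taking $G(y)=\chi_t(y_t)$ in \eqref{var}, we get $\E|m_t-\bar m_t|^2\le Ce(t)+4q_\kappa$. By \eqref{split} and Doob's inequality,
$$
e(t)\le C\int_0^te(s)ds+Cq_\kappa.
$$
Hence $e(1)\le Cq_\kappa\to0$.

Now apply \eqref{var} to a countable convergence-determining family on $C([0,1];\R^d)$. It shows that the image of $\mu_0$ under $u\mapsto Y^u$ converges weakly to $\Law(Y)$, in probability. The bound $\sup_t|Y^u_t|\le|u|+D$ improves this to convergence in the 2-Wasserstein distance on path space. Since $e(1)\to0$, the same holds for the image of $\mu_0$ under $u\mapsto X(u,\cdot)$. This implies the lemma.
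\end{proof}

\section{Approximation of Martingale Couplings}
\label{sec_approx}

A control acts on all the mass in a box and cannot tell where this mass came from. Nevertheless, programs can imitate every martingale coupling that moves mass only within a compact set.

\begin{lemma}\label{balayage}
Let $U$ be a bounded open convex set and let $K\subset U$ be compact. Let $\gamma$ be a martingale coupling with first marginal $\mu_0$, concentrated on $\{x=y\}\cup(K\times K)$. Then $\gamma$ is a $W_2$-limit of laws $\Law(Y_0,Y_1)$ given by \eqref{mv} for rational programs whose boxes have closures in $U$.
\end{lemma}

\begin{proof}
All boxes in this proof have closures in $U$. The couplings that we produce have first marginal $\mu_0$ and satisfy $|y-x|\le\operatorname{diam}U$. For them, weak convergence and $W_2$-convergence coincide. By continuity in the parameters, we may ignore rationality.

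\emph{Step 1: the available operations.} Let $P^{A,Q}_s$ be the Feller semigroup of $dZ=\chi_Q(Z)A\,d\beta$. We let kernels act on the second coordinate of a coupling. Put $\gamma_0=\mu_0\circ(\mathrm{id},\mathrm{id})^{-1}$, and let $\mathcal R$ be the closure of the set of couplings
\begin{equation}\label{products}
\gamma_0P^{A_1,Q_1}_{s_1}\cdots P^{A_n,Q_n}_{s_n},\qquad s_j>0,\quad A_j\text{ invertible}.
\end{equation}

Each coupling \eqref{products} comes from a program. Indeed, on an interval with parameters $(aA,Q)$, $a>0$, the solution of \eqref{mv} is the diffusion $Z$ run with the deterministic clock $s'(t)=a^2m(s(t))^2$, where $m(s)=\E\chi_Q(Z_s)$. If $Q$ carries no mass, both processes are at rest. Otherwise $m$ is continuous and positive, because $Z$ does not leave $Q$. A suitable $a$ then gives any prescribed final value of the clock. So it suffices to prove that $\gamma\in\mathcal R$.

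By the Feller property, $\mathcal R$ is stable under $P^{A,Q}_s$. By continuity in $A$, this also holds for singular $A$. Take $A=ee^\top$ with $|e|=1$. A particle starting at $x\in Q$ is then a bounded martingale on the chord $Q\cap(x+\R e)$. Its total bracket is finite, so it converges to a zero of $\chi_Q$, that is, to an end of the chord. Letting $s\to\infty$, we see that $\mathcal R$ is stable under the following kernel $H^{e,Q}$. Points outside $Q$ are fixed, and $x\in Q$ is sent to the two ends of its chord, with mean $x$. Also $\gamma_0\in\mathcal R$.

\emph{Step 2: rounding to a lattice.} Choose an open convex set $V$ with $K\subset V\subset\overline V\subset U$. Let $\delta>0$ be so small that $3\delta\sqrt d$ is less than both $\operatorname{dist}(K,V^c)$ and $\operatorname{dist}(V,U^c)$. For $i=1,\dots,d$ in turn, apply $H^{e_i,Q}$ successively for all boxes
$$
Q=\{x:\ z_i<x_i<z_i+\delta,\ |x_l-z_l|<\delta\text{ for }l\ne i\},\qquad z\in\delta\mathbb Z^d,
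$$
with closures in $U$. Starting from $\gamma_0$, we obtain a coupling $\Law(\xi,Z)\in\mathcal R$.

The $i$-th pass changes only the $i$-th coordinate, at most once, and moves it to a neighboring point of $\delta\mathbb Z$. So a particle always stays within $\delta\sqrt d$ of its final position. If that position is in $V$, all the needed boxes were available and all coordinates have been rounded. Thus $|Z-\xi|\le\delta\sqrt d$, and the restriction of $\Law(Z)$ to $V$ consists of finitely many atoms.

Let $(\xi,\zeta)\sim\gamma$, with $\zeta$ and $Z$ conditionally independent given $\xi$, and put $Z'=Z+\zeta-\xi$. Then $\E[Z'|Z]=Z$. If $Z'\ne Z$, both points lie within $\delta\sqrt d$ of $K$. Hence the kernel $\Lambda_z=\Law(Z'|Z=z)$ is trivial outside $V$. For an atom $z\in V$, the measure $\Lambda_z$ has mean $z$ and compact support in $V$. Comparing both couplings below with $\Law(Z,Z')$, we get
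$$
W_2(\Law(\xi,Z)\Lambda,\gamma)\le3\delta\sqrt d.
$$
It remains to show that $\Law(\xi,Z)\Lambda\in\mathcal R$. Since $\mathcal R$ is closed, we may take conditional means on fine finite partitions and assume that each $\Lambda_z$ has finite support in $V$.

\emph{Step 3: splitting the atoms.} Suppose that the current mass in $V$ consists of finitely many atoms. Let $[y,z]\subset V$ be a segment that contains one atom $x$ in its relative interior and no other atom. For a thin box $Q\subset V$ with axis $(y,z)$ in direction $e$, the kernel $H^{e,Q}$ splits $x$ between $y$ and $z$ and moves no other mass. We call this a splitting.

We claim the following. Let $F$ be a finite set, $x\in V\setminus F$, and $\lambda$ a finitely supported probability on $V$ with mean $x$. Then finitely many splittings along segments avoiding $F$ turn $\delta_x$ into a measure arbitrarily close to $\lambda$.

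We use induction on the number of atoms of $\lambda$, the case of one atom being trivial. Write $\lambda=a\delta_y+(1-a)\lambda_1$, where $y\ne x$ and $\lambda_1$ has one atom fewer. Let $z$ be the mean of $\lambda_1$, so that $x\in(y,z)$. Since $d\ge2$, an arbitrarily small rotation about $x$ turns $[y,z]$ into a segment $[y',z']\subset V$ that avoids $F$. Split $x$ along this segment. Then apply the induction hypothesis to $F\cup\{y'\}$, the point $z'$, and $\lambda_1$ translated by $z'-z$. This proves the claim.

Apply the claim to the atoms $z\in V$ of $\Law(Z)$ one after another, with $\lambda=\Lambda_z$ and with $F$ the set of all other atoms currently in $V$. Masses from different atoms never meet. So the resulting elements of $\mathcal R$ approximate $\Law(\xi,Z)\Lambda$.
\end{proof}

\section{Exact Controllability}
\label{sec_main}

We first work in a single cell. Until Theorem \ref{main} we assume:
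\begin{itemize}
\item[(H)] $I$ is an open convex set, $\mu_0$ has no atoms, $\mu_0(I)=\nu(\overline I)=1$, and some $\pi^0\in\M(\mu_0,\nu)$ satisfies $\cs\pi^0_x=\overline I$ on a set of positive $\mu_0$-measure.
\end{itemize}
Under this assumption, the gap in Jensen's inequality controls a convex function locally.

\begin{lemma}\label{coercive}
For every compact $K\subset I$ there is $C_K$ with the following property. For every $\psi\in\mathcal C$ there is an affine function $l$ such that $\psi-l$ is Lipschitz on $K$ with constant $C_K\langle\psi,\nu-\mu_0\rangle$.
\end{lemma}

\begin{proof}
Let $K_1\subset I$ be a compact neighborhood of $K$, and let $[\psi]=\min_l\sup_{K_1}|\psi-l|$, where $l$ is affine. The Lipschitz constant of a convex function on $K$ is at most a constant times its supremum norm on $K_1$. So it suffices to prove $[\psi]\le C\langle\psi,\nu-\mu_0\rangle$.

Fix $x$ such that $\pi^0_x$ has mean $x$ and $\cs\pi^0_x=\overline I$. By compactness, $K_1$ lies in the interior of the convex hull of finitely many points of the support of $\pi^0_x$. Take small balls $B_i$ around these points, and let $b_i$ be the mean of $\pi^0_x$ conditioned on $B_i$. Then $K_1$ lies in the convex hull of the $b_i$. If $l$ is a supporting affine function of $\psi$ at $x$, then on $K_1$
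$$
0\le\psi-l\le\max_i(\psi-l)(b_i)\le\max_i\frac{\langle\psi-l,\pi^0_x\rangle}{\pi^0_x(B_i)}.
$$
Thus there is $C(x)<\infty$, independent of $\psi$, such that
\begin{equation}\label{pointwise}
[\psi]\le C(x)\big(\langle\psi,\pi^0_x\rangle-\psi(x)\big).
\end{equation}

Suppose that $[\psi_n]=1$ and $\langle\psi_n,\nu-\mu_0\rangle\to0$. The functions $x\mapsto\langle\psi_n,\pi^0_x\rangle-\psi_n(x)$ are nonnegative and tend to zero in $L^1(\mu_0)$. A subsequence tends to zero almost everywhere. This contradicts \eqref{pointwise}, which holds on a set of positive measure.
\end{proof}

For a compact $K\subset I$, let $\cS_K$ be the set of probability measures that coincide with $\mu_0$ outside $K$ and have the same mean as $\mu_0$. Put $\cS=\bigcup_K\cS_K$. If $\mu,\mu'\in\cS_K$, then $\mu-\mu'$ is supported in $K$ and annihilates affine functions. Extending $(\psi-l)|_K$ to $\R^d$ with the same Lipschitz constant, we get
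\begin{equation}\label{open}
|\langle\psi,\mu-\mu'\rangle|\le C_K\langle\psi,\nu-\mu_0\rangle\,W_2(\mu,\mu'),\qquad\psi\in\mathcal C.
\end{equation}

For $\mu\in\cS$ define
$$
\Theta(\mu)=\inf\big\{\langle\psi,\nu-\mu\rangle:\ \psi\in\mathcal C,\ \langle\psi,\nu-\mu_0\rangle=1\big\}.
$$
Such functions $\psi$ exist by Lemma \ref{coercive}, and $\Theta(\mu_0)=1$. The functional $\Theta$ is nonincreasing for the convex order. By \eqref{open}, it is $C_K$-Lipschitz on $\cS_K$, and
\begin{equation}\label{gauge}
\langle\psi,\nu-\mu\rangle\ge\Theta(\mu)\langle\psi,\nu-\mu_0\rangle\quad\text{for all }\psi\in\mathcal C,
\end{equation}
including those with $\langle\psi,\nu-\mu_0\rangle=0$. Let $\cS^+$ be the set of non-atomic $\mu\in\cS$ with $\Theta(\mu)>0$. By \eqref{gauge}, every $\mu\in\cS^+$ satisfies $\mu\preceq\nu$.

A \emph{round} is a triple $(p,\kappa,\theta)$, where $p$ is a rational program whose boxes have closures in $I$, $\kappa$ is a positive integer and $\theta$ is a positive rational. There are countably many rounds. To play a round from an initial mass $\mu\in\cS$, we run \eqref{eq} with $(p,\kappa)$ and switch to $A=0$ at the time
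$$
\tau=1\wedge\inf\{t\ge0:\Theta(\mu_t^{\mu})\le\theta\}.
$$
Here and in $\Pi^\mu_t$, the superscript indicates the initial mass.

By (P1) and (P2), $\mu^\mu_t$ is a continuous path in some $\cS_K$. Hence $\Theta(\mu^\mu_t)\ge\min(\theta,\Theta(\mu))$ for $t\le\tau$. Diffeomorphisms create no atoms, so \emph{a round started in $\cS^+$ almost surely stays in $\cS^+$}. The next lemma shows that a well-chosen round also makes as much progress as we wish.

\begin{lemma}\label{round}
Let $\mu\in\cS^+$, $\pi\in\M(\mu,\nu)$ and $\varepsilon>0$. Some round satisfies $\E W_2^2(\Pi^\mu_\tau,\pi)<\varepsilon$, and in particular $\E W_2^2(\mu^\mu_\tau,\nu)<\varepsilon$.
\end{lemma}

\begin{proof}
We first truncate $\pi$. Let $(\xi,\zeta)\sim\pi$. Choose a finite $\sigma$-field $\mathcal G$ such that $\zeta_1=\E[\zeta|\xi,\mathcal G]$ is close to $\zeta$ in $L^2$. Given $\xi=x$, the variable $\zeta_1$ takes finitely many values $y_k(x)\in\overline I$. For $\delta\in(0,1)$ and $x\in I$, the points $x+(1-\delta)(y_k(x)-x)$ lie in $I$. Let $G_K$ be the set of $x\in K$ for which they all lie in the compact set $K\subset I$. Then $\mu(G_K)\to1$ as $K$ exhausts $I$. Put
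$$
\zeta_2=\xi+(1-\delta)\mathbf 1_{G_K}(\xi)(\zeta_1-\xi),\qquad\gamma=\Law(\xi,\zeta_2),\qquad\eta=\Law(\zeta_2).
$$
Then $\gamma$ is a martingale coupling concentrated on $\{x=y\}\cup(K\times K)$, and $\eta\in\cS$. Choosing $\mathcal G$, $\delta$ and $K$ in this order, we make $W_2(\gamma,\pi)<\sqrt\varepsilon/3$.

For $\psi\in\mathcal C$, Jensen's inequality gives, both on and off $\{\xi\in G_K\}$,
$$
\E[\psi(\zeta_2)|\xi]\le\delta\psi(\xi)+(1-\delta)\E[\psi(\zeta)|\xi].
$$
Hence $\Theta(\eta)\ge\delta\Theta(\mu)>0$. Fix a rational $\theta$ with $0<2\theta<\Theta(\eta)$.

Take a bounded open convex set $U\supset K$ with $\overline U\subset I$ and $\mu\in\cS_{\overline U}$. Apply Lemma \ref{balayage} with initial mass $\mu$. Since $\Theta$ is continuous on $\cS_{\overline U}$, we obtain a rational program $p$ in $U$ such that
$$
W_2(\Law(Y_0,Y_1),\gamma)<\sqrt\varepsilon/3,\qquad\Theta(\Law(Y_1))>2\theta.
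$$
The process $Y$ is a martingale, so $\Theta(\Law(Y_t))>2\theta$ for all $t\le1$.

By Lemma \ref{lln} and the Lipschitz property of $\Theta$, we have $\PP(\tau=1)\to1$ as $\kappa\to\infty$. Therefore $W_2(\Pi^\mu_\tau,\Law(Y_0,Y_1))\to0$ in probability. This distance is at most $2\operatorname{diam}U$, so it also tends to zero in $L^2$. A large integer $\kappa$ gives the required round.
\end{proof}

We now drop assumption (H) and prove the main result.

\begin{theorem}\label{main}
Let $d\ge2$ and $T>0$. Let $\mu_0,\nu$ have finite second moments, and let $\mu_0$ have no atoms. Equation \eqref{eq} has an admissible control with $\mu_T=\nu$ almost surely if and only if $\M(\mu_0,\nu)$ contains a nondegenerate coupling. For every such coupling $\pi$ and every $\varepsilon>0$, the control can be chosen so that, in addition,
$$
\E W_2^2(\Pi_T,\pi)<\varepsilon.
$$
\end{theorem}

\begin{proof}
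\emph{Necessity.} For $\mu_0$-a.e.\ $u$ and every $e\ne0$,
$$
\operatorname{Var}(e\cdot X(u,T))=\E\int_0^T|A_t^\top e|^2\int_{\R^d}\sigma(X(u,t),\mu_t,\alpha_t,r)^2dr\,dt.
$$
Each $A_t$ is invertible or zero, so this variance vanishes for one $e\ne0$ only if it vanishes for all. Thus $\E\Pi_T$ is nondegenerate.

\emph{Decomposition into cells.} Let $\pi$ be nondegenerate and let $G=\{x:\pi_x\ne\delta_x\}$. If $\mu_0(G)=0$, take $A=0$. Otherwise apply Theorem \ref{paving} to the normalized marginals of $\pi|_{G\times\R^d}$. By (a), the cell of almost every $x\in G$ is open. So $G$ is covered, up to a null set, by at most countably many disjoint open cells $I_j$ with $\mu_0(G\cap I_j)>0$.

Use the kernel $\hat\pi_x$ of that theorem for $x\in G$, and $\delta_x$ for $x\notin G$. This defines $\tilde\pi\in\M(\mu_0,\nu)$. Put $\pi'=(1-\delta)\pi+\delta\tilde\pi$, with $\delta>0$ so small that $W_2^2(\pi',\pi)<\varepsilon/4$. Let $w_j=\mu_0(I_j)$, and let $\pi^j=w_j^{-1}\pi'|_{I_j\times\R^d}$ have marginals $\mu_0^j$ and $\nu^j$. Each triple $(I_j,\mu_0^j,\nu^j)$ satisfies (H). We denote its set $\cS^+$ by $\cS_j^+$. Outside $\bigcup_jI_j$ we have $\pi'_x=\delta_x$ almost everywhere, so
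\begin{equation}\label{sum}
\nu=\mu_0|_{(\bigcup_jI_j)^c}+\sum_jw_j\nu^j.
\end{equation}

\emph{Construction of the control.} Fix times $0=t_0<t_1<\dots$ with $t_n\uparrow T$, and a sequence $j(n)$ in which every index occurs infinitely often. On $[t_n,t_{n+1})$ we play one round in the cell $I_j$, $j=j(n)$. We rescale its time interval and multiply its matrices by $w_j^{-1}(t_{n+1}-t_n)^{-1/2}$.

The coefficient $\sigma$ is linear in the measure. By (P1) and Brownian scaling, conditionally on $\mathcal F_{t_n}$, the normalized mass $\mu^j_t=w_j^{-1}\mu_t|_{I_j}$ evolves as in that round started from $\mu^j_{t_n}$. All other mass is at rest. By induction, $\mu^j_t\in\cS_j^+$ for all $j$ and all $t<T$.

The rounds are chosen as follows. At the first visit to $I_j$ we use Lemma \ref{round} with $\mu_0^j$, $\pi^j$ and a number $\varepsilon_j>0$ to be fixed below. At a later visit, starting at $t_n$, we use the first round in a fixed enumeration for which the function
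$$
g(\mu)=\E W_2^2(\mu^\mu_\tau,\nu^j)
$$
satisfies $g(\mu^j_{t_n})<2^{-n}$. Such a round exists by Lemma \ref{round}, because $\mu^j_{t_n}\preceq\nu^j$ and Strassen's theorem provides a coupling. The stopped value is a Borel functional of the path, so (P3) shows that $g$ is Borel on each $\cS_K$. Hence the choice is $\mathcal F_{t_n}$-measurable. The control is adapted and has finitely many jumps on each $[0,t_n]$.

\emph{Admissibility and the terminal mass.} Since $\mu^j_t\preceq\nu^j$ for all $j$, \eqref{sum} gives $m_2(\mu_t)\le m_2(\nu)$. By the It\^o isometry, applied conditionally on $\mathcal F_{t_n}$, the interval $[t_n,t_{n+1})$ contributes $\E[m_2(\mu_{t_{n+1}})-m_2(\mu_{t_n})]$ to \eqref{adm}. The total is at most $m_2(\nu)-m_2(\mu_0)$, so the control is admissible.

Consequently $X(\cdot,t)\to X(\cdot,T)$ in $L^2(\PP\otimes\mu_0)$. For infinitely many $n$ we have $\E W_2^2(\mu^j_{t_{n+1}},\nu^j)<2^{-n}$. Hence $\mu_0^j\circ X(\cdot,T)^{-1}=\nu^j$ almost surely, for every $j$. By \eqref{sum}, $\mu_T=\nu$ almost surely.

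\emph{The terminal coupling.} Let $\Pi^j_t=\mu_0^j\circ(\mathrm{id},X(\cdot,t))^{-1}$, and let $t'$ be the end of the first visit to $I_j$. By orthogonality of martingale increments,
$$
\E\int|X(u,T)-X(u,t')|^2\mu_0^j(du)=m_2(\nu^j)-\E m_2(\mu^j_{t'})\le2\sqrt{m_2(\nu^j)\varepsilon_j}.
$$
Thus $\E W_2^2(\Pi^j_T,\pi^j)\le2\varepsilon_j+4\sqrt{m_2(\nu^j)\varepsilon_j}$. We choose $\varepsilon_j$ to make this less than $\varepsilon/4$. Convexity of $W_2^2$ gives $\E W_2^2(\Pi_T,\pi')<\varepsilon/4$, and so $\E W_2^2(\Pi_T,\pi)<\varepsilon$.
\end{proof}

When all nontrivial cells are open, the almost sure constraint does not change the value of the martingale transport problem.

\begin{corollary}\label{mot}
Let $d\ge2$, let $\mu_0\preceq\nu$ with $\mu_0$ non-atomic, and suppose that $\dim I(x)\in\{0,d\}$ for $\mu_0$-a.e.\ $x$. For every continuous function $c$ of at most quadratic growth,
$$
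\inf_\alpha\E\int c(u,X(u,T))\mu_0(du)=\inf_{\pi\in\M(\mu_0,\nu)}\int c\,d\pi,
$$
where $\alpha$ runs over the admissible controls with $\mu_T=\nu$ almost surely.
\end{corollary}

\begin{proof}
The inequality $\ge$ holds because $\E\Pi_T\in\M(\mu_0,\nu)$. For the converse, $(1-\delta)\pi+\delta\hat\pi$ is nondegenerate for every $\pi\in\M(\mu_0,\nu)$ and $\delta\in(0,1)$. The integral of $c$ is bounded and $W_2$-continuous on the couplings of $\mu_0$ and $\nu$, so Theorem \ref{main} applies.
\end{proof}

\begin{remark}
The control in Theorem \ref{main} observes only the path of the mass distribution. In general its parameters blow up as $t\uparrow T$, so the uniform Lipschitz condition of \cite{DHHL} does not hold up to time $T$. This cannot be avoided. Under that condition $X(\cdot,T)$ is continuous, and it cannot carry a compactly supported $\mu_0$ onto its convolution with a Gaussian law.
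\end{remark}

\section{Planar Case}
\label{sec_plane}

We now consider arbitrary martingale flows. Let $\mu_0\preceq\nu$, and let $I$, $L$ and $\hat\pi$ be given by Theorem \ref{paving}. Fix a Borel set $\Gamma$ of full $\mu_0$-measure on which $L$ is Borel. Since $x\in I(x)$, a point $y$ belongs to $I(x)$ exactly when $y+(y-x)/n\in\overline{I(x)}$ for some $n$. Hence $\{(x,y):x\in\Gamma,\ y\in I(x)\}$ is Borel, and the set
$$
N=\bigcup_{x\in\Gamma}\big(\overline{I(x)}\setminus I(x)\big)
$$
is analytic. The next lemma holds in every dimension.

\begin{lemma}\label{segments}
Suppose that $\nu(N)=0$ and that some martingale flow satisfies \eqref{target}. Then the set $D_1=\{x:\dim I(x)=1\}$ is $\mu_0$-null.
\end{lemma}

\begin{proof}
Under every coupling in $\M(\mu_0,\nu)$ we have $y\in\overline{I(x)}\setminus N$ almost surely. Hence $y\in I(x)$ and $L(y)=L(x)$. Applying this to $\E\Pi_T$, we get $L(X(u,T))=L(u)$ for $\PP\otimes\mu_0$-a.e.\ $(\omega,u)$. Therefore, almost surely,
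\begin{equation}\label{labels}
\mu_0\circ(L,X(\cdot,T))^{-1}=\nu\circ(L,\mathrm{id})^{-1}.
\end{equation}
Let $\mu^C$ and $\nu^C$ be the conditional laws of $\mu_0$ and $\nu$ given $L=C$. By \eqref{labels}, for almost every $\omega$ the map $X(\cdot,T)$ sends $\mu^C$ to $\nu^C$ for almost every $C$.

For $\mu_0$-a.e.\ $u$, the martingale $X(u,\cdot)$ stays in the closed convex set $L(u)$, which contains its terminal value. By continuity and injectivity, two particles that stay on the same line keep their order before time $T$. So for almost every $\omega$ and almost every one-dimensional $C$, the map $X(\cdot,T)$ is nondecreasing along $C$ on a set of full $\mu^C$-measure.

A nondecreasing map from $\mu^C$ to $\nu^C$ is unique $\mu^C$-a.e. Thus any two $\omega$ from a set of full probability give the same map $X(\cdot,T)$, $\mu_0$-a.e.\ on $D_1$. By Fubini's theorem, $X(u,T)$ is non-random for a.e.\ $u\in D_1$, and so it equals its mean $u$.

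It follows that $\nu|_{D_1}=\mu_0|_{D_1}$. These are the marginals of $\hat\pi|_{D_1\times\R^d}$, so
$$
\int_{D_1\times\R^d}|y-x|^2d\hat\pi=\int_{D_1\times\R^d}(|y|^2-|x|^2)d\hat\pi=0.
$$
Hence $\hat\pi_x=\delta_x$ for a.e.\ $x\in D_1$. By the definition of $D_1$, this forces $\mu_0(D_1)=0$.
\end{proof}

\begin{lemma}\label{null}
If $d=2$, then $N$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
There are at most countably many open cells, and their boundaries are null. It remains to treat the ends of the one-dimensional cells. By countable additivity and symmetry of the coordinates, it suffices to consider those cells that meet two fixed vertical lines, at points $(p,a)$ and $(q,b)$, where $p<q$ are rational.

Distinct cells are disjoint, so their heights satisfy $(a-a')(b-b')>0$. Thus $z=a+b$ determines the cell, and $a,b$ are 1-Lipschitz functions of $z$. Extend them to Lipschitz functions on $\R$. The map
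$$
\Phi(z,s)=\Big(s,\ \frac{(q-s)a(z)+(s-p)b(z)}{q-p}\Big)
$$
is locally Lipschitz. The ends in question form the set $\Phi(E)$, where $E$ consists of the pairs $(z,s)$ such that $s$ is the abscissa of an end of the cell with parameter $z$. The set $E$ is a continuous image of a Borel set, so it is Lebesgue measurable. It has at most two points for each $z$. Hence $E$ is null, and so is $\Phi(E)$.
\end{proof}

\begin{theorem}\label{plane}
Let $\mu_0,\nu$ be probability measures on $\R^2$ with finite second moments, and let $\nu$ be absolutely continuous. The following are equivalent.
\begin{itemize}
\item[(i)] Some martingale flow satisfies $\mu_T=\nu$ almost surely.
\item[(ii)] $\mu_0$ has no atoms, $\mu_0\preceq\nu$, and $\mu_0\{x:\dim I(x)=1\}=0$.
\item[(iii)] Some admissible control of \eqref{eq} gives $\mu_T=\nu$ almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). An atom of $\mu_0$ would give an atom of $\nu$, and $\E\Pi_T\in\M(\mu_0,\nu)$ gives $\mu_0\preceq\nu$. Lemmas \ref{segments} and \ref{null} give the last condition in (ii). Under (ii), the coupling $\hat\pi$ is nondegenerate, so Theorem \ref{main} gives (iii). Finally, (iii) is a special case of (i).
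\end{proof}

For Gaussian measures there is a complete answer in every dimension.

\begin{example}
Let $\mu_0=N(0,\Sigma_0)$ with $\Sigma_0$ invertible, and let $\nu=N(0,\Sigma_1)$. A martingale flow satisfying \eqref{target} exists if and only if $\Sigma_1-\Sigma_0$ is nonnegative definite and its rank $k$ is not $1$.

Nonnegativity is clearly necessary. After a linear change of variables, $\Sigma_0$ is the identity and $\Sigma_1=\operatorname{diag}(1+\lambda_1,\dots,1+\lambda_k,1,\dots,1)$ with $\lambda_i>0$. The case $k=0$ is trivial. If $k\ge2$, apply Theorem \ref{main} in the first $k$ coordinates and keep the others fixed. If $k=1$, the last $d-1$ coordinates are martingales with constant second moments, so they are constant. Monotonicity on lines then gives $X_1(u,T)=\sqrt{1+\lambda_1}\,u_1$, which contradicts $\E X(u,T)=u$.
\end{example}

The next two examples show that both assumptions of Theorem \ref{plane} are needed.

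\begin{example}
Let $\mu_0$ be uniform on $[-1,1]^2$. Put $v(x)=(0,x_1-|x_2|)$ for $|x_2|\le x_1$, and extend $v$ so that it commutes with the rotation by $\pi/2$. This field is Lipschitz. Solve $dX=v(X)dw$ with a scalar Brownian motion $w$, and map the time interval $[0,\infty)$ onto $[0,T)$. We obtain a martingale flow in which each particle moves along a side of its square $\{|x|_\infty=\mathrm{const}\}$ and converges to a corner.

The measure $\mu_T$ lives on the diagonals, is invariant under the rotation, and gives $|x|_\infty$ the same law as $\mu_0$. These properties determine it, so $\mu_T$ is a non-random measure $\nu$. For any martingale coupling $(\xi,\zeta)$ of $\mu_0$ and $\nu$, the pair $(|\xi|_\infty,|\zeta|_\infty)$ is a submartingale with equal marginals, hence constant. It follows that $\zeta$ lies on the same side as $\xi$, and almost every cell is one-dimensional. Thus (i) does not imply (ii) for singular targets.
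\end{example}

\begin{example}
Let $\xi$ have the uniform law $\mu_0$ on $[0,1]^3$, and let $O\subset(0,1)$ be a dense open set of measure $1/2$. Let $\nu$ be the law of $\xi+\mathbf 1_{\{\xi_3\notin O\}}(g_1,g_2,0)$, where $(g_1,g_2)$ is an independent standard Gaussian vector. This law is absolutely continuous.

Comparing second moments, we see that every martingale coupling preserves the third coordinate and fixes almost every point of $[0,1]^2\times O$. So almost every cell is a point or a horizontal plane. A martingale flow satisfying \eqref{target} would fix a dense subset of the cube, and by continuity the whole cube. Since $\nu\ne\mu_0$, there is no such flow. Thus (ii) does not imply (i) in dimension three.
\end{example}

\begin{remark}
We do not characterize the targets of arbitrary martingale flows when $\nu$ has a singular part or when $d\ge3$. In those cases Theorem \ref{main} gives a sufficient condition for non-atomic $\mu_0$, and Lemma \ref{segments} gives a necessary one when $\nu(N)=0$.
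\end{remark}

\section{Quadratic Cost Case}
\label{sec_cost}

In this section $\mu_0$ and $\nu$ need not be in convex order. We allow a drift and pay for it, while the noise is free. Consider families $X$ that satisfy (i) of Definition \ref{flow} and have the form
$$
X(u,t)=u+\int_0^tb(u,s)ds+M(u,t)\quad\text{for $\mu_0$-a.e. }u.
$$
Here $b$ is jointly measurable and adapted, $M$ satisfies (ii) of that definition, and
$$
J(X)=\E\int_0^T\!\!\int_{\R^d}|b(u,t)|^2\mu_0(du)dt<\infty.
$$
Let $J^*$ be the infimum of $J(X)$ over all such families with $\mu_T=\nu$ almost surely.

The barycentric transport cost is
$$
\overline{\mathcal T}_2(\nu|\mu_0)=\min_{\eta\preceq\nu}W_2^2(\mu_0,\eta).
$$
By a theorem of Gozlan and Juillet \cite[Proposition 1.1 and Theorem 1.2]{GJ}, there is a convex $C^1$ function $f$ on $\R^d$ with 1-Lipschitz gradient such that $\bar\mu=\mu_0\circ(\nabla f)^{-1}\preceq\nu$ and $\overline{\mathcal T}_2(\nu|\mu_0)=\int|\nabla f(u)-u|^2\mu_0(du)$.

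\begin{theorem}\label{energy}
Let $\mu_0,\nu$ have finite second moments. If $d\ge2$, $\mu_0$ has no atoms and $\nu$ is not concentrated on a hyperplane, then
$$
J^*=\frac1T\,\overline{\mathcal T}_2(\nu|\mu_0).
$$
If $d=1$, then $J^*\ge W_2^2(\mu_0,\nu)/T$.
\end{theorem}

\begin{proof}
Let $X$ satisfy the constraint, and put $S(u)=\E X(u,T)$. Jensen's inequality gives $\mu_0\circ S^{-1}\preceq\nu$ and
$$
T\,J(X)\ge\int|S(u)-u|^2\mu_0(du)\ge W_2^2(\mu_0,\mu_0\circ S^{-1}).
$$
This proves the lower bound for $d\ge2$. If $d=1$, then $X(\cdot,T)$ is the non-random monotone map from $\mu_0$ to $\nu$. Hence $\mu_0\circ S^{-1}=\nu$, which proves the last statement.

For the upper bound we perturb $\nabla f$ so that Theorem \ref{main} applies. Let $\bar y$ be the mean of $\nu$. The covariance matrix of $\nu$ is invertible. By truncating $y$, centering, and multiplying by a matrix, we find a bounded map $k:\R^d\to\R^d$ with
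$$
\int k\,d\nu=0,\qquad\int y\,k(y)^\top\nu(dy)=\mathrm{Id}.
$$
Let $g(u)$ be the vector $(\arctan u_i)_{i\le d}$ minus its $\mu_0$-mean. Choose $a>0$ with $a\sup|k|\sup|g|\le1/2$, and take $\pi\in\M(\bar\mu,\nu)$. For $\delta\in(0,1)$ define the probability kernel
$$
\lambda_u(dy)=(1-\delta)\pi_{\nabla f(u)}(dy)+\delta\big(1+a\,k(y)\cdot g(u)\big)\nu(dy).
$$
It satisfies $\int\lambda_u\,\mu_0(du)=\nu$ and $\lambda_u\ge\frac\delta2\nu$. For $\mu_0$-a.e.\ $u$ its mean is
$$
S_\delta(u)=(1-\delta)\nabla f(u)+\delta(\bar y+a\,g(u)).
$$

The map $S_\delta$ is Lipschitz, and $(S_\delta(u)-S_\delta(v))\cdot(u-v)>0$ for $u\ne v$. Fix $T'\in(0,T)$. For $t\le T'$ put $X(u,t)=u+(t/T')(S_\delta(u)-u)$. These maps are injective, so $\mu_{T'}$ has no atoms. The law of $(S_\delta(u),y)$ under $\mu_0(du)\lambda_u(dy)$ is a nondegenerate element of $\M(\mu_{T'},\nu)$.

On $[T',T)$ we continue with the driftless flow of Theorem \ref{main}. Then $\mu_T=\nu$ almost surely, and
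$$
J(X)=\frac1{T'}\int|S_\delta(u)-u|^2\mu_0(du).
$$
Letting $\delta\downarrow0$ and $T'\uparrow T$ completes the proof.
\end{proof}

\begin{remark}
The value $\overline{\mathcal T}_2(\nu|\mu_0)/T$ was obtained in \cite{GLS,GNW} for a single particle with a prescribed terminal law. Under the assumptions of Theorem \ref{energy} for $d\ge2$, it costs nothing more to require a continuous injective flow and an almost sure delivery of the mass. On the line the same requirements remove all benefit of the noise.
\end{remark}

\end{document}
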